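\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\setlist{nosep,leftmargin=*}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\Rdec}{\mathcal{R}^{\mathrm{dec}}_T}
\newcommand{\Rcen}{\mathcal{R}^{\mathrm{cen}}_T}
\newcommand{\last}{\operatorname{last}}

\title{The Price of Transient Amplification:\\ Minimax Loss Below the Reflexivity Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In multi-agent performative prediction, exact retraining converges when the reflexivity matrix $\Gamma$ has spectral radius below one. Such a network can still amplify a disturbance by a factor $\kappa$ that is exponential in the number $k$ of agents, and retraining on noisy data can then lose order $\kappa^2$. We study how much of this loss is unavoidable. Let $n=\log_2\min\{\kappa^2,T\}$, where $T$ is the horizon. For every subcritical $\Gamma$, with bounded best responses and actions of at least polylogarithmic dimension, the minimax cumulative excess loss lies between $2^{\sqrt{2n}}$ and $2^{\sqrt{2n\log_2\tau}}$. Here $\tau$ and the omitted prefactors are polynomial in $k$, the dimension, $\|\Gamma\|_\infty$, $1/(1-\rho(\Gamma))$ and $\log T$. The upper bound uses no communication, and the lower bound holds for a central planner. For pipelines, which include all triangular Toeplitz networks, we determine the loss up to these prefactors at every horizon. Once $T\ge\kappa$ it is $4^{\sqrt{\log_2\kappa}}$, the growth rate of the four-peg Tower of Hanoi. Pipelines also show that both general exponents are sharp. Transient amplification therefore never destroys efficient learnability, but it can rule out logarithmic loss with a polynomial constant, even when $\rho(\Gamma)=0$.
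\end{abstract}

\section{Introduction}

When one model's deployment shapes the data of another, improving the first makes the second stale. In a network of learners these costs travel. A small correction by one agent can force a larger correction by the next, and each agent loses accuracy until it has collected enough new data to catch up.

\citet{mahrous} describe such a network by its reflexivity matrix $\Gamma$, whose entry $\Gamma_{ij}$ bounds the effect of agent $j$ on the best response of agent $i$. They prove that exact retraining has bounded cumulative excess loss when $\rho(\Gamma)<1$, and they give a noisy hard instance with $\rho(\Gamma)>1$. They leave two questions about the subcritical side open. One is the rate of learning from finite samples. The other is the role of non-normality: the powers $\Gamma^t$ can grow before they decay, and they suggest that pseudospectra may describe finite horizons better than $\rho(\Gamma)$ does.

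The two questions are linked. Take a chain of $k$ agents in which each best response is twice the previous agent's action, truncated to $[-1,1]$. Then $\rho(\Gamma)=0$, but the chain amplifies by $\kappa\approx2^k$. Suppose everyone retrains after each batch of $m\gg\kappa^2$ observations. The first agent's sampling error reaches the last agent with size about $\kappa/\sqrt m$. Each batch then costs order $\kappa^2$, however large $m$ is. Is this exponential cost a defect of retraining, or does every learner pay it?

We show that the unavoidable cost is smaller than every power of $\kappa$ and larger than every power of $\log\kappa$. Let $\kappa=\|(I-\Gamma)^{-1}\|_\infty$ and $n=\log\min\{\kappa^2,T\}$, with logarithms in base two. For every subcritical $\Gamma$, up to polynomial factors specified in Section~\ref{sec:model},
\begin{equation}\label{eq:main}
2^{\sqrt{2n}}\;\lesssim\;\text{minimax cumulative excess loss}\;\lesssim\;2^{\sqrt{2n\log\tau}},
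\qquad \tau=\frac{8k\log(4\kappa)}{1-\rho(\Gamma)}.
\end{equation}
For the matrix of the chain above and $T\ge2^k$, the answer is $4^{\sqrt k}$ instead of $4^k$.

The learner uses one observation. An upstream agent needs a long wait to obtain a precise estimate, and the wait is cheap only if the downstream agents are nearly stable. They should therefore first adapt to the upstream agent's current, imperfect action, although its next move will undo their work. The downstream problem is solved once before the move and again after it. This is the recursion of the Tower of Hanoi.

\paragraph{Contributions.}
First, we give a decentralized learner that attains the upper bound in \eqref{eq:main} (Theorem~\ref{thm:upper}). It consists of ordinary retraining steps taken on a fixed timetable. As a consequence, every network with $\rho(\Gamma)\le1$ is learnable in polynomially many rounds, whatever its Perron weights or pseudospectra. Second, we prove the lower bound in \eqref{eq:main} for every subcritical matrix and every centralized learner (Theorem~\ref{thm:lower}). Third, we determine the minimax loss of every pipeline at every horizon, up to polynomial factors. We also show that the worst subcritical network on $k$ agents costs $2^{(1+o(1))\sqrt{2\log k\log T}}$ over a wide range of $k$ and $T$ (Corollary~\ref{cor:rates}).

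\section{Related Work}

Our results touch three subjects: performative prediction, stochastic fixed-point iteration, and the theory of transient growth.

\paragraph{Performative prediction.}
\citet{perdomo} introduced performative stability. \citet{mendler} and \citet{drusvyatskiy} gave stochastic convergence rates, including for lazy schemes that hold a deployment fixed while collecting data. \citet{narang} treated several players under a scalar condition on the sensitivities, which the chain above violates. \citet{cutler} and \citet{zhang} study asymptotically optimal estimation of the stable point of a fixed system. \citet{anagnostides} prove hardness just above the single-agent threshold. \citet{farina} obtain stability of a mixture of deployments without sensitivity assumptions. Their benchmark is the best fixed model, whereas ours is the best response in each round. The closest work is \citet{mahrous}, from which we take the matrix $\Gamma$, the benchmark and the information model. Their analysis of inexact retraining bounds the error in a weighted norm. Turning it into a loss bound costs the squared ratio of the extreme weights, which is at least $\sup_t\|\Gamma^t\|_\infty^2$.

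\paragraph{Stochastic fixed-point iteration.}
Sample complexity for contractive and nonexpansive maps in non-Euclidean norms is studied by \citet{wainwright}, \citet{mou}, \citet{bravo} and \citet{diakonikolas}. The basic guarantee there concerns a final iterate, in the norm in which the map contracts. Here every deployment is charged, and the norm that defines the loss can differ exponentially from every norm in which the maps contract.

\paragraph{Transient growth and proof techniques.}
\citet{trefethen} develop the relation between transient growth and resolvent norms. Amplification along chains is known as the bullwhip effect \citep{lee} and as string instability \citep{seiler}. We borrow three ideas. Invariance of weighted boxes under partial updates comes from asynchronous iteration \citep{chazan,bertsekas}. The recursion $f(n)=\min_\ell\{2f(n-\ell)+2^\ell-1\}$, with solution $\Theta(\sqrt n\,2^{\sqrt{2n}})$, is due to \citet{frame}, and \citet{bousch} proved that it solves the four-peg puzzle. Similar recomputation appears in reversible simulation \citep{bennett}. Finally, revealing hidden directions one at a time and tracking a progress index is the method of \citet{arjevani}. Our construction replaces their chain by a binary tree embedded in a prescribed network.

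\section{Model}\label{sec:model}

Each of $k$ agents chooses $w_i\in\R^d$. Given the profile $w=(w_1,\dots,w_k)$, agent $i$ has best response $B_i(w)$. Unmarked norms are Euclidean, and $\Gamma$ is a nonnegative $k\times k$ matrix.

\begin{assumption}[Sensitivity]\label{ass:sens}
For all $i,w,w'$, we have $\|B_i(w)-B_i(w')\|\le\sum_j\Gamma_{ij}\|w_j-w_j'\|$.
\end{assumption}

\begin{assumption}[Bounded responses]\label{ass:bdd}
For all $i,w$, we have $\|B_i(w)\|\le1$.
\end{assumption}

\citet{mahrous} derive Assumption~\ref{ass:sens} from strong convexity and gradient sensitivity. Assumption~\ref{ass:bdd} is additional. It holds, for example, when each agent predicts a quantity with bounded mean.

In round $t=0,\dots,T-1$, where $T\ge2$, the agents deploy $w_t$ and the environment returns
\[
Y_t=B(w_t)+\xi_t,\qquad \xi_t\sim\mathcal N(0,I)\text{ independently}.
\]
Agent $i$ has loss $\frac12\|w_{i,t}-Y_{i,t}\|^2$. Write $r(w)=w-B(w)$, and call $\|r_i(w)\|$ the \emph{residual} of agent $i$. The cumulative excess loss over the current best responses is
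\[
\Reg_T=\frac12\sum_{t<T}\|r(w_t)\|^2.
\]

\begin{definition}[Minimax loss]
A learner knows $\Gamma$, $d$ and $T$, and may randomize. It is \emph{decentralized} if agent $i$ uses only its own past actions and observations $Y_{i,s}$. It is \emph{centralized} if it may use the whole history. We write $\Rdec(\Gamma)$ and $\Rcen(\Gamma)$ for the infimum over such learners of $\sup_B\E\,\Reg_T$, where $B$ ranges over maps satisfying Assumptions~\ref{ass:sens} and~\ref{ass:bdd}.
\end{definition}

Clearly $\Rcen\le\Rdec$. Unless stated otherwise, $\rho=\rho(\Gamma)<1$. Put
\[
\gamma=1-\rho,\qquad L=\max\{1,\|\Gamma\|_\infty\},\qquad q=(I-\Gamma)^{-1}\one,\qquad \kappa=\max_iq_i,\qquad Q=\frac{2kL\log T}{\gamma}.
\]
Thus $1/\kappa$ is the perturbation size at which the $\ell_\infty$ pseudospectrum of $\Gamma$ reaches the unit circle. The letters $C,c$ denote positive absolute constants. From now on, $X\lesssim X'$ means $X\le Q^CX'$.

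We draw an edge $j\to i$ of weight $\Gamma_{ij}$ when $\Gamma_{ij}>0$. The weight of a walk is the product of its edge weights.

\begin{definition}[Pipeline]
The matrix $\Gamma$ is a \emph{pipeline} if the agents can be ordered so that $\Gamma$ is lower triangular and $q_1\le\dots\le q_k$.
\end{definition}

Self-loops and edges that skip agents are allowed. Every subcritical triangular Toeplitz matrix is a pipeline, because its resolvent is again triangular Toeplitz. This includes the non-normal example simulated by \citet{mahrous}.

\section{The Reduction: From $\Gamma$ to Amplification and Precision}

The proofs track two numbers: the amplification still to be crossed and the precision required. The first lemma controls amplification. Part (c) shows that $\kappa$ is the peak transient growth up to a polynomial factor, and that $\log\kappa\lesssim1$.

\begin{lemma}[Resolvent bounds]\label{lem:res}
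For $z>\rho$ let $R(z)=(zI-\Gamma)^{-1}$ and $q(z)=R(z)\one$.
\begin{enumerate}[label=(\alph*)]
\item $R(z)_{ij}\,q_j(z)\le q_i(z)/(z-\rho)$. In particular, $(I-\Gamma)^{-1}q\le(k/\gamma)q$.
\item If $z'\ge z$, then $q(z)\le\big(\frac{z'-\rho}{z-\rho}\big)^kq(z')$.
\item $\sup_{t\ge0}\|\Gamma^t\|_\infty\le\kappa\le(4k/\gamma)\sup_{t\ge0}\|\Gamma^t\|_\infty$, and $\kappa\le(1+L/\gamma)^k$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $x$ be column $j$ of $R(z)$, and let $i$ maximize $x_i/q_i(z)$, with maximum $s>0$. If $i\ne j$, then $zx_i=(\Gamma x)_i\le s(zq_i(z)-1)<zx_i$, which is impossible. So $s=R(z)_{jj}/q_j(z)$. Also $R(z)_{jj}\le1/(z-\rho)$, because $(\Gamma^t)_{jj}\le\rho^t$.

(b) By (a), $-q'(z)=R(z)q(z)\le kq(z)/(z-\rho)$. Integrate.

(c) The first inequality follows from $q=\sum_t\Gamma^t\one$. By (a), $\sum_t(t+1)\Gamma^t\one\le(k/\gamma)q$. Hence the terms with $t+1\le2k/\gamma$ make up at least half of $q$, which gives the second. For the last, use (b) with $z=1$, $z'=L+1$ and $q(L+1)\le\one$.
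\end{proof}

Let $h$ be the binary entropy. For $D,a>0$ define
\[
V(D,a)=D\,h\big(\min\{a/D,\,1/2\}\big),\qquad H(D,a)=\sqrt{2V(D,a)},
\]
and set $V=H=0$ otherwise. We will take $D\approx2\log\kappa$ and $a\approx\log T$. Note that $H(D,a)=\sqrt{2D}$ when $a\ge D/2$.

For $p\in(0,1/2]$ write $u=\log\frac1{1-p}$ and $v=\log\frac1p$. Minimizing the cross-entropy gives, for $D,a>0$,
\begin{equation}\label{eq:var}
V(D,a)=\min_{0<p\le1/2}V_p(D,a),\qquad V_p(D,a)=Du+a(v-u).
\end{equation}
So $V$ is concave and nondecreasing on the positive quadrant, and it is $1$-Lipschitz in $D$. By concavity, $V(D,a+1)-V(D,a)\le V(D,1)\le\log(D+2)+2$. Therefore, when $D\lesssim1$, changing $D$ by $O(\log Q)$ or $a$ by $O(1)$ changes $2^H$ by a factor of at most $Q^C$. We use this without further comment.

\begin{lemma}[Splitting]\label{lem:split}
Let $D\ge2$, $a\ge1$, $H=H(D,a)$ and $0\le\ell\le H-5\log D-15$. Then $\ell<\min\{a,D/2\}$, and for some $p\in[1/D,1/2]$,
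\[
2^{H(D-\ell,\,a-\ell)}\ge p\,2^H,\qquad 2^{H(D-\ell,\,a)}\ge(1-p)\,2^H.
\]
\end{lemma}

\begin{proof}
By monotonicity we may replace $a$ by $\min\{a,D/2\}$. Take $p=a/D$. Since $(D-a)u\le a\log e$ and $v\ge1$, we have $H^2\le5av$. As $H>5\log D\ge5v$, this gives $\ell<H<a\le D/2$.

Put $D'=D-\ell\ge D/2$. Bounding relative entropy by the $\chi^2$ divergence gives, for $0<x<D'$,
\[
V(D',x)\ge D'h(x/D')\ge V_p(D',x)-\frac{(x-pD')^2}{D'p(1-p)\ln2}.
\]
For $x=a-\ell$, the first term on the right is $V(D,a)-\ell v$, and the subtracted term is at most $3H^2/a\le15v$. For $x=a$, the first term is $V(D,a)-\ell u$, and the subtracted term is at most $6pH^2/D\le12p\le15u$. With $s=v$ and $s=u$ respectively,
\[
2V(D',x)\ge H^2-2s(\ell+15)\ge(H-s)^2,
\]
because $\ell+15\le H-s/2$. Take square roots and exponentiate.
\end{proof}

\section{Upper Bounds: Retraining on a Timetable}

Both learners start at $w=0$ and use one primitive. Let $\sigma=\sqrt d+\sqrt{2\ln(kT^2)}$, so that $\sigma^2\lesssim d$. To \emph{update a set $U$ with accuracy} $\delta\le1$, all agents hold their actions for $\lceil\sigma^2/\delta^2\rceil$ rounds. Each agent in $U$ then deploys the average of its observations from this hold, projected onto the unit ball.

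By Gaussian concentration and a union bound, with probability at least $1-1/T$ every new action is within the prescribed $\delta$ of $B_i(w)$. All residuals are always at most $2$, so the complementary event adds at most $2k$ to the expected loss. We assume below that all updates are accurate.

The sequence of updates depends only on $\Gamma$, $d$ and $T$, so the learners are decentralized. The timetable is cut off at time $T$. If it ends earlier, the agents keep their last actions. Put $y_*=\lceil\frac12\log T\rceil$.

\paragraph{Invariant boxes.}
Fix weights $\omega\ge\one$ and $\eta\in(0,1]$ with $\Gamma\omega\le(1-\eta)\omega$. For a set $U$ of agents, let $w^U$ be the profile that agrees with $w$ outside $U$ and has zero residuals on $U$. It exists and is unique, by contraction in the $\omega$-weighted maximum norm. Call $w$ \emph{$(U,s)$-close} if $\|w_i-w^U_i\|\le s\omega_i$ for all $i\in U$. Call a move from $w$ \emph{$(U,s)$-safe} if only agents in $U$ move, each to within $\eta s\omega_i/2$ of $B_i(w)$.

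\begin{lemma}\label{lem:box}
Suppose that $w$ is $(U,s)$-close.
\begin{enumerate}[label=(\alph*)]
\item Each $i\in U$ has residual at most $2s\omega_i$.
\item A $(U,s)$-safe move leads to a $(U,s)$-close profile. If it updates every agent in $U$, the new profile is $(U,(1-\eta/2)s)$-close.
\item The profile $w$ is $(U',2s)$-close for every $U'\subseteq U$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $i\in U$ we have $\|B_i(w)-w_i^U\|\le(1-\eta)s\omega_i$, and moves within $U$ do not change $w^U$. This gives (a) and (b). Exact retraining of $U'$ is safe and converges to $w^{U'}$. So both $w$ and $w^{U'}$ lie within $s\omega_i$ of $w^U$ in each coordinate $i$, which gives (c).
\end{proof}

\begin{theorem}[Upper bound for every network]\label{thm:upper}
Let $n=\log\min\{\kappa^2,T\}$, $\tau=8k\log(4\kappa)/\gamma$ and $\tau'=8(k+\log(2\kappa))/\gamma$. For every $d\ge1$,
\[
\Rdec(\Gamma)\lesssim d\,\min\Big\{2^{\sqrt{2n\log\tau}},\ 2^{\sqrt{2\log T\log\tau'}}\Big\}.
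\]
\end{theorem}

\begin{proof}
Let $A$ be an integer with $\max_i\omega_i<2^A$, and put $U_x=\{i:\omega_i\ge2^x\}$. Let $S=\lceil3/\eta\rceil$, $\beta=4A/\eta\ge SA$ and $N=\min\{A,y_*\}$. Define
\[
m=\Big\lceil\sqrt{4N/\log\beta}\,\Big\rceil+1,\qquad \lambda_j=\Big\lceil\tfrac12(m-j)\log\beta\Big\rceil\quad(1\le j<m).
\]
The procedure $\textsc{Sweep}(x,y,j)$ does nothing if $y\le0$ or $x\ge A$. Otherwise it runs stages $x'=x,\dots,A-1$. Stage $x'$ repeats the following two steps $S$ times:
\begin{enumerate}
\item call $\textsc{Sweep}(x'+\lambda_j,\,y-\lambda_j,\,j+1)$;
\item update $U_{x'}$ with accuracy $\eta2^{-y}/2$.
\end{enumerate}
The learner runs $\textsc{Sweep}(0,y,1)$ for $y=1,\dots,y_*$. Since $\sum_{j<m}\lambda_j\ge N$, calls at depth $j=m$ do nothing.

\emph{Invariants.} Neither $x'$ nor $x'+y$ decreases on passing to a later stage or a nested call. Hence every move from the start of stage $x'$ to the end of the call is $(U_{x'},2^{-x'-y})$-safe. Consider a call that satisfies:
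\begin{enumerate}[label=(\roman*)]
\item initially $w$ is $(U,2^{1-x-y})$-close for some $U\supseteq U_x$;
\item throughout the call, agents outside $U_x$ have residual at most $2^{2-y}$.
\end{enumerate}
We claim that its nested calls satisfy (i) and (ii), and that all residuals are at most $2^{2-y}$ when it ends. This is immediate for calls that do nothing. We use downward induction on $j$.

Throughout stage $x'$, the profile is $(U',2^{1-x'-y})$-close for some $U'\supseteq U_{x'}$. For the first stage this follows from (i) and safety. Given it for stage $x'$, Lemma~\ref{lem:box}(c) shows that the stage starts $(U_{x'},2^{2-x'-y})$-close. Since $(1-\eta/2)^S\le1/4$, Lemma~\ref{lem:box}(b) shows that it ends $(U_{x'},2^{-x'-y})$-close. By safety this persists until the call ends, which gives the statement for stage $x'+1$.

Now apply Lemma~\ref{lem:box}(a). From the end of stage $x'$ to the end of the call, agents in $U_{x'}\setminus U_{x'+1}$ have residual at most $2^{2-y}$. This proves the final bound. During stage $x'$, agents in $U_{x'}\setminus U_{x'+\lambda_j}$ have residual at most $2^{2-y+\lambda_j}$. So the nested calls satisfy (ii), and they satisfy (i) with the set $U'$. The claim follows.

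For the outermost calls, (ii) is vacuous. Condition (i) holds for $y=1$ by Assumption~\ref{ass:bdd}, and for larger $y$ by stage $0$ of the preceding call.

\emph{Loss.} Each hold at depth $j$ directly follows a nested call, so all residuals during it are at most $2^{2-y+\lambda_j}$. It lasts at most $8\sigma^24^y/\eta^2$ rounds. It therefore costs at most
\[
64k\sigma^24^{\lambda_j}/\eta^2\le256k\sigma^2\beta^{m-j}/\eta^2 .
\]
There are at most $y_*\beta^j$ holds at depth $j$. After the timetable ends, residuals are at most $4/\sqrt T$, which costs at most $8k$ in total. The expected loss is thus at most
\[
Cmy_*k\sigma^2\eta^{-2}\beta^m\le Cmy_*k\sigma^2\eta^{-2}\beta^2\,2^{\sqrt{4N\log\beta}}.
\]

\emph{Weights.} Take $\omega=q(1-\eta)$ and use Lemma~\ref{lem:res}(b). With $\eta=\gamma/(2k)$ we have $\omega\le2q$. We may then take $A=\lfloor\log\kappa\rfloor+2$, so $\beta\le\tau$ and $2N\le n+4$. With $\eta=\gamma/2$ we have $\omega\le2^kq$. We may then take $A=\lfloor k+\log\kappa\rfloor+1$, so $\beta\le\tau'$ and $2N\le\log T+2$. Since $\tau,\tau'\lesssim1$, these choices give the two bounds.
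\end{proof}

The theorem gives guarantees in which $\kappa$ does not appear. They extend to the critical point.

\begin{corollary}[The spectral condition suffices under noise]\label{cor:poly}
If $\rho(\Gamma)<1$, then $\Rdec(\Gamma)\le d\,Q^{C/\epsilon}T^\epsilon$ for every $\epsilon\in(0,1]$. If $\rho(\Gamma)\le1$, then $\Rdec(\Gamma)\le d\,(2kL)^CT^{1-c}$.
\end{corollary}

\begin{proof}
The first bound follows from $\sqrt{2n\log\tau}\le\epsilon\log T+(\log\tau)/(2\epsilon)$. For the second, run the learner for $(1-\zeta)\Gamma$ on the observations $(1-\zeta)Y_t$. Its spectral gap is at least $\zeta$, and scaling only reduces the noise. Also $\|r(w)\|^2\le2\|w-(1-\zeta)B(w)\|^2+2k\zeta^2$. Take $\epsilon=1/2$ and $\zeta=T^{-c}$ with $c$ small.
\end{proof}

\paragraph{Pipelines.}
In a pipeline, one ordered pass can replace the repeated stages. The recursion then has only two branches.

\begin{theorem}[Upper bound for pipelines]\label{thm:pipe}
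If $\Gamma$ is a pipeline, then $\Rdec(\Gamma)\lesssim d\,2^{H(2\log\kappa,\,\log T)}$ for every $d\ge1$.
\end{theorem}

\begin{proof}
The procedure $\textsc{Fix}(i,\delta)$ does nothing if $\delta\ge2$. Otherwise it updates agent $i$ alone $\lceil\gamma^{-1}\ln(8/\delta)\rceil$ times with accuracy $\gamma\delta/4$. The distance $e_0=\|w_i-w_i^{\{i\}}\|$ is at most $\min\{2,\|r_i(w)\|/\gamma\}$, because $\Gamma_{ii}\le1-\gamma$. After $t$ updates the distance is at most $(1-\gamma)^te_0+\delta/4$. So agent $i$ ends with residual at most $\delta$, and it stays within $2e_0+\delta$ of its initial action.

Let $D_0=2\log(2\kappa)$, $a_0=2y_*+2$ and $H_0=H(D_0,a_0)$. Let $p$ attain the minimum in \eqref{eq:var} at $(D_0,a_0)$, with corresponding $u,v$. The procedure $\textsc{Settle}(s,\epsilon,\chi)$ does nothing if $\epsilon\ge2$ or $s\kappa\le\epsilon$. Otherwise it is \emph{active}: it sets $\ell=\max\{\chi,1\}$ and $\Lambda=2^{\ell/2}$, and does the following.
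\begin{enumerate}
\item Call $\textsc{Settle}(s,\Lambda\epsilon,\chi-v)$.
\item For each $i$ with $sq_i>\epsilon$, in increasing order, run $\textsc{Fix}(i,\delta_i)$ with $\delta_i=\max\{\epsilon,sq_i/\Lambda\}$.
\item Call $\textsc{Settle}(s/\Lambda,\epsilon,\chi-u)$.
\end{enumerate}
The learner runs $\textsc{Settle}(2^{1-y},2^{-y},H_0)$ for $y=0,\dots,y_*$.

\emph{Size of the recursion.} To a call associate $D=2\log(s\kappa/\epsilon)$ and $a=2\log(2/\epsilon)$. It is active exactly when $D,a>0$, and its children have parameters $(D-\ell,a-\ell)$ and $(D-\ell,a)$. So there are at most $D_0+1$ levels of active calls.

Every active call has $\chi>0$ and $V_p(D,a)\le\chi^2/2$. This holds for the outermost calls. Suppose that it holds for a call, and consider the child whose last argument is $\chi-x$, where $x\in\{u,v\}$. Its value of $V_p$ is at most $\chi^2/2-x\chi\le(\chi-x)^2/2$. If the child is active, this value is positive, so $\chi>2x$. This completes the induction. Since $2^{-u}+2^{-v}=1$, the sum of $2^\chi$ over one level of an outermost call is at most $2^{H_0}$. Hence the sum of $2^\ell$ over all active calls is $\lesssim2^{H_0}$.

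\emph{Correctness.} Suppose that a call starts with
\begin{equation}\label{eq:pre}
\|r_i(w)\|\le\max\{\epsilon,sq_i\}\quad\text{for all }i.
\end{equation}
We show by induction that it ends with all residuals at most $\epsilon$. This is clear for inactive calls. A call never moves an agent with $sq_i\le\epsilon$. These agents form a prefix of the order, so their residuals do not change either.

After step 1, all residuals are at most $\Lambda\epsilon$. Moreover \eqref{eq:pre} still holds, since agents with $sq_i\le\Lambda\epsilon$ are unaffected and the others have $\Lambda\epsilon<sq_i$. By triangularity, after step 2 we have $\|r_i\|\le\max\{\epsilon,sq_i/\Lambda\}$ for all $i$. This is \eqref{eq:pre} for step 3, which finishes the induction. Since $q\ge\one$, each outermost call satisfies \eqref{eq:pre}. The final residuals are at most $1/\sqrt T$.

\emph{Loss.} Let $w^\circ$ be the profile after step 1, and let $w$ be the profile just before $\textsc{Fix}(i,\delta_i)$. Put $\Delta_j=\|w_j-w_j^\circ\|$. Each agent $j$ that has already been processed has residual at most $sq_j$ at both profiles, and $\Delta_j=0$ for the others. Hence $\Delta\le2sq+\Gamma\Delta$. By Lemma~\ref{lem:res}(a), every processed agent satisfies
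\[
\Delta_j\le(2k/\gamma)sq_j\le(2k/\gamma)\Lambda\delta_i .
\]
The residuals at $w^\circ$ are at most $\Lambda\delta_i$, and $r$ is $2L$-Lipschitz in the block maximum norm. So all residuals are $\lesssim\Lambda\delta_i$ at $w$, and they remain so during $\textsc{Fix}(i,\delta_i)$. That procedure lasts $\lesssim d/\delta_i^2$ rounds, since $\delta_i\ge2^{-y_*}$. Step 2 therefore costs $\lesssim d\Lambda^2=d\,2^\ell$. Summing over active calls proves the theorem.
\end{proof}

\section{Lower Bounds: The Recursion Is Unavoidable}

The timetables discard most of the work that they do. A central planner might hope to avoid this by reusing old observations, or by steering upstream agents so that downstream agents need not move. We show that no strategy avoids the cost, in any network that amplifies.

\paragraph{Hard family.}
The environment hides a direction at each node of a binary tree. Deeper nodes are placed further downstream. When a node's direction is deployed, the network amplifies it and switches on both children. The right child gets a faint signal, which takes a long time to learn. The left child gets a strong signal, which is expensive to ignore. The learner must either finish the left subtree before it waits for the right child, or pay for the strong signal throughout the wait. We set the amplitudes so that skipping a subtree costs as much as solving it.

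\begin{theorem}[Lower bound for every network]\label{thm:lower}
Let $\rho(\Gamma)<1$ and $d\ge C\log^3(\kappa T)$. Then
\[
\Rcen(\Gamma)\gtrsim2^{\sqrt{2\log\min\{\kappa^2,\,T\}}}.
\]
If $\Gamma$ is a pipeline, then $\Rcen(\Gamma)\gtrsim2^{H(2\log\kappa,\,\log T)}$.
\end{theorem}

\begin{proof}[Proof sketch; the full proof is in Appendix~\ref{app:lower}]
A random walk against the edges of $\Gamma$ finds agents at all scales of amplification, with nearly full gain between any two well-separated ones. Lemma~\ref{lem:split} fits a tree with about $2^H$ nodes onto these agents. Nodes with the same position and amplitude share coordinates, which keeps the dimension polylogarithmic. Number the nodes in preorder, and let $F$ be the last one that the learner has found. In each round, the information gained about a node $\nu>F$, multiplied by $\nu-F$, is at most a polynomial times the loss. So the expected progress is at most a polynomial times the total loss. A learner that does not reach the last node pays for an unfinished task in every round.
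\end{proof}

\begin{corollary}[Minimax rates]\label{cor:rates}
\leavevmode
\begin{enumerate}[label=(\alph*)]
\item For every subcritical pipeline and $d\ge C\log^3(\kappa T)$,
\[
2^{H(2\log\kappa,\,\log T)}\lesssim\Rcen(\Gamma)\le\Rdec(\Gamma)\lesssim d\,2^{H(2\log\kappa,\,\log T)}.
\]
For $T\ge\kappa$, the rate $2^H$ equals $4^{\sqrt{\log\kappa}}$.
\item Let $k,T\to\infty$ with $\log\log T=o(\log k)$ and $\log k=o(\log T)$, and take $d=\lceil C(k+\log T)^3\rceil$. Over all $k$-agent networks with $\rho(\Gamma)\le1/2$ and $\|\Gamma\|_\infty\le2$, the suprema of $\Rcen$ and $\Rdec$ are both
\[
2^{(1+o(1))\sqrt{2\log k\log T}}.
\]
\item For infinitely many $k$, there is a network of $k$ scalar agents ($d=1$) with $\rho(\Gamma)=0$ and $\|\Gamma\|_\infty\le4$, and a horizon with $\log T\le2k$, such that $\Rcen(\Gamma)\ge2^{ck^{1/8}}$.
\end{enumerate}
\end{corollary}

\begin{proof}
Part (a) combines Theorems~\ref{thm:pipe} and~\ref{thm:lower}.

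In (b), Lemma~\ref{lem:res}(c) gives $\tau'=O(k)$, and $\log(dQ)=O(\log k)$ is of lower order. So Theorem~\ref{thm:upper} gives the upper bound. For the lower bound take the chain $\Gamma_{i+1,i}=2$, a pipeline with $\kappa=2^k-1$. With $D=2\log\kappa$ and $a=\log T$, we have $V(D,a)\ge a\log(D/a)=(1-o(1))\log T\log k$.

For (c), take this chain on $k_0$ agents with $T=4^{k_0}$. The instances in Appendix~\ref{app:lower} have dimension $d_*=O(k_0^3)$ and force loss $4^{\sqrt{k_0}}/k_0^{O(1)}$. Regard each coordinate as an agent. As noted at the end of Step 3 there, the resulting systems satisfy Assumption~\ref{ass:sens} with the matrix $\Gamma\otimes(I+\one\one^\top/d_*)$. This matrix is nilpotent, has row sums at most $4$, and has $k=O(k_0^4)$ rows.
\end{proof}

Part (a) shows that the general lower bound is attained. Part (b) shows that the second exponent in Theorem~\ref{thm:upper} is attained, including its leading constant, and hence that the first is attained up to a constant factor.

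\section{Discussion}

\paragraph{What the threshold guarantees.}
With bounded responses, the condition $\rho(\Gamma)\le1$ guarantees small average loss after polynomially many noisy observations, without communication. It does not guarantee a cumulative loss that is polynomial in $k$ and $\log T$. Corollary~\ref{cor:rates}(c) excludes such a bound even for scalar agents on an acyclic network. The pseudospectral quantity $\kappa$ does govern the loss, but it enters through $\sqrt{\log\kappa}$ in the exponent.

\paragraph{Scheduling and communication.}
The learners differ from repeated retraining only in who retrains, when, and on how much data. For pipelines this is enough to match a central planner up to polynomial factors.

\paragraph{Other losses.}
The upper bounds use the observation model in two places. First, $m$ samples at a fixed profile estimate $B_i(w)$ to accuracy $\sigma/\sqrt m$ with probability $1-1/(kT^2)$. Second, excess loss is at most a constant times the squared residual. The bounds therefore hold for any smooth, strongly convex losses that satisfy Assumptions~\ref{ass:sens} and~\ref{ass:bdd} and admit such an estimator with $\sigma\ge1$. The factor $d$ becomes $\sigma^2$ times the smoothness constant.

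\paragraph{Limitations and extensions.}
For an individual network that is not a pipeline, the exponents in \eqref{eq:main} differ by the factor $\sqrt{\log\tau}$. We do not know which further feature of $\Gamma$ locates the loss within this range. The polynomial factors are not optimized, so the lower bounds are informative only when $\log\min\{\kappa,T\}$ exceeds a constant times $\log^2Q$. The upper bounds need bounded responses, a common clock, knowledge of $\Gamma$, and agents who follow the timetable. The lower bound for a prescribed $\Gamma$ needs polylogarithmic dimension, and some networks may be easier when $d=1$.

\appendix

\section{Full Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Put $Z=4kL(2\log\kappa+1)^2/\gamma\lesssim1$ and $a_0=\lfloor\log T\rfloor$. Define
\[
D_0=\begin{cases}\min\{\lfloor2\log(\kappa/Z)\rfloor,\ a_0\}&\text{for the general bound},\\ \lfloor2\log(\kappa/Z)\rfloor&\text{for the pipeline bound},\end{cases}
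\qquad H_0=H(D_0,a_0).
\]
In both cases it suffices to prove $\Rcen\gtrsim2^{H_0}$. Two opposite constant maps show that $\Rcen\ge1/2$. So there is nothing to prove when $H_0=O(\log Q)$, and in particular we may assume $D_0\ge2$. Set
\begin{gather*}
m=D_0a_0,\qquad d_0=\lceil C(H_0+\log T)\rceil,\qquad d_*=md_0,\\
K_1=\lceil2\log(2000\,md_*Z^2/\gamma)\rceil,\qquad K=K_1+\lceil5\log D_0\rceil+16 .
\end{gather*}
Then $d_*=O(\log^3(\kappa T))$ and $K=O(\log Q)$. We may assume $H_0>2K$. The construction uses $d_*$ coordinates per agent. If $d>d_*$, the map $B$ ignores the other coordinates and vanishes on them.

\subsection*{Step 1: A ladder of agents}

Put $\kappa_D=\kappa2^{-D/2}$ for $D=0,\dots,D_0$. Then $\kappa_{D_0}\ge Z$.

\begin{lemma}\label{lem:ladder}
There are agents $i_0,\dots,i_{D_0}$, not necessarily distinct, with $\kappa_D/Z\le q_{i_D}\le\kappa_D$ and the following property. Suppose $D-D'>2\log Z$. Let $\mathcal C$ be the set of agents $j\ne i_{D'}$ that have $q_j>\kappa_D$ and a directed path to $i_{D'}$. Then the total weight $G$ of the walks from $i_D$ to $i_{D'}$ with all interior vertices in $\mathcal C$ satisfies
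\[
G\ge\frac\gamma Z\cdot\frac{q_{i_{D'}}}{q_{i_D}} .
\]
\end{lemma}

\begin{proof}
Since $q=\one+\Gamma q$, there is a Markov chain that moves from $i$ to $j$ with probability $\Gamma_{ij}q_j/q_i$ and is killed with probability $1/q_i$. By Lemma~\ref{lem:res}(a), it visits each state at most $1/\gamma$ times in expectation, from any start. Start it at an agent with $q_i=\kappa$. Let $i_D$ be the first state visited with $q_i\le\kappa_D$. Let $\pi_D(i,j)$ be the probability that this first state is $j$ when the chain starts at $i$. Consider three bad events.
\begin{itemize}
\item The chain is killed at a state with $q_i>\kappa_{D_0}$. This has probability at most $k/(\gamma Z)$.
\item Some step from $i$ to $j$ has $q_j<q_i/Z$. Each step does so with probability at most $L/Z$, so this has probability at most $kL/(\gamma Z)$.
\item For some $D'<D$, both states exist and $\pi_D(i_{D'},i_D)<1/Z$. By the strong Markov property, this has probability at most $(D_0+1)^2k/Z$.
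\end{itemize}
Each bound is at most $1/4$. Fix a trajectory that avoids all three events. Then every $i_D$ exists and satisfies the bounds on $q_{i_D}$.

If $D-D'>2\log Z$, then $q_{i_{D'}}>\kappa_D$. Decompose the trajectories counted by $\pi_D(i_{D'},i_D)$ at their last visit to $i_{D'}$. The remaining part is the reversal of a walk counted by $G$. Hence $1/Z\le\pi_D(i_{D'},i_D)\le\gamma^{-1}Gq_{i_D}/q_{i_{D'}}$.
\end{proof}

\subsection*{Step 2: A tree of tasks}

A \emph{type} is an integer pair $b=(D,a)$ with $1\le D\le D_0$ and $1\le a\le a_0$. There are $m$ types. Put
\[
\ell_b=\max\{0,\lceil H(b)-K\rceil\},\qquad \bar\ell_b=\ell_b+K_1 .
\]
We build a binary tree in which each node has a type $b$ and an integer quota between $1$ and $\lceil2^{H(b)-K}\rceil$.

Let $\ell_0=\lfloor H_0-5\log D_0-15\rfloor$. The root has type $b_0=(D_0-\ell_0,a_0-\ell_0)$ and the largest allowed quota. By Lemma~\ref{lem:split}, $H(b_0)\ge H_0-\log D_0>K$.

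A node with quota $1$ is a leaf. A node with a larger quota has $H(b)>K$, so $\ell_b\ge1$ and Lemma~\ref{lem:split} applies with $\ell=\bar\ell_b$. Give it a left and a right child, of types
\[
b_L=(D-\bar\ell_b,\ a-\ell_b),\qquad b_R=(D-\bar\ell_b,\ a).
\]
The lemma and monotonicity give $2^{H(b_L)}+2^{H(b_R)}\ge2^{H(b)}$. So the node's quota can be written as a sum of allowed quotas for its children.

The number of leaves below a node equals its quota. Hence the subtree of an internal node of type $b$ has fewer than $2\cdot2^{\ell_b}$ nodes, and the size $M$ of the whole tree satisfies $2^{H_0}\lesssim M\le2^{H_0}$. Every type in the tree satisfies
\begin{equation}\label{eq:room}
\bar\ell_b\le\min\{D,a\}.
\end{equation}
If $H(b)>K$, this is part of Lemma~\ref{lem:split}. Otherwise $\bar\ell_b=K_1$, and the lemma applied to the parent gives $D,a>K_1$. For the general bound we also have $D\le a$ at every node, because this holds at the root and passes to children.

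Number the nodes $1,\dots,M$ in preorder: first a node, then its left subtree, then its right subtree. The subtree of $\nu$ is an interval $[\nu,\last(\nu)]$. We write $\nu L$ and $\nu R$ for the children of $\nu$.

\subsection*{Step 3: The environment}

Let $J=1000MT$. Choose $MJ$ unit vectors in $\R^{d_0}$ with pairwise inner products at most $1/50$. By Hoeffding's inequality, normalized random sign vectors have this property with positive probability. These \emph{codewords} satisfy:
\begin{equation}\label{eq:code}
\text{if }\|x\|\le1,\text{ then fewer than 50 codewords }\theta\text{ have }\langle x,\theta\rangle>1/5 .
\end{equation}
Indeed, if $N\ge1$ of them do, the squared norm of their sum exceeds $N^2/25$ and is at most $N+N^2/50$. Give each node $\nu$ its own $J$ codewords, and draw $\theta_\nu$ uniformly from them, independently across nodes. Only these draws are hidden from the learner.

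Divide each action into $m$ blocks $w_{i,b}\in\R^{d_0}$, one for each type. A type $b=(D,a)$ that occurs in the tree has \emph{sender} $i_D$ and \emph{receiver} $j_b=i_{D-\bar\ell_b}$. The receiver of a node is thus the sender of its children. Let $\mathcal C_b$ and $G_b$ be given by Lemma~\ref{lem:ladder} for this pair, which applies because $K_1>2\log Z$. Neither the sender nor the receiver lies in $\mathcal C_b$. Put $\epsilon_b=2^{-a/2}/(Z\sqrt{d_*})$. Then
\begin{equation}\label{eq:gain}
G_b\ge\frac{\gamma\,2^{\bar\ell_b/2}}{Z^2},\qquad
\epsilon_b\,\frac{q_j}{q_{i_D}}\le\frac1{\sqrt{d_*}}\quad\text{for all }j\in\mathcal C_b\cup\{j_b\}.
\end{equation}
The first inequality follows from Lemma~\ref{lem:ladder}. For the second, in the general case use $q_j/q_{i_D}\le Z2^{D/2}$ and $D\le a$. In a pipeline $q$ is nondecreasing along paths, so $q_j/q_{i_D}\le q_{j_b}/q_{i_D}\le Z2^{\bar\ell_b/2}$, and \eqref{eq:room} applies.

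For a node $\nu$ of type $b$ write $\epsilon_\nu=\epsilon_b$ and $\ell_\nu=\ell_b$. Then $\epsilon_{\nu L}=2^{\ell_\nu/2}\epsilon_\nu$ and $\epsilon_{\nu R}=\epsilon_\nu$. Let $\Pi$ be the projection onto the unit ball, and let $[\,\cdot\,]_0^1$ denote truncation to $[0,1]$. Given $w$, define the received vector, the scores and the activations by
\[
x_b=\frac{w_{j_b,b}}{G_b\epsilon_b},\qquad z_\nu=\langle\Pi x_b,\theta_\nu\rangle,\qquad
c_{\nu L}=[5z_\nu-1]_0^1,\qquad c_{\nu R}=[5z_\nu-2]_0^1 .
\]
The root has activation $c_1=1$. Note that $c_{\nu R}>0$ implies $c_{\nu L}=1$.

Nodes of the same type share a block, and later nodes have priority. Define the weights and the sent vector by
\[
g_\nu=\min\Big\{c_\nu,\ \Big(1-\sum_{\mu>\nu\text{ of type }b}c_\mu\Big)_+\Big\},\qquad
y_b=\sum_{\nu\text{ of type }b}g_\nu\theta_\nu .
\]
The weights of one type sum to at most $1$, so $\|y_b\|\le1$. The vector $y_b$ depends only on the action of the sender of $b$. Finally, define
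\[
\phi_j(w_j)_b=\begin{cases}\epsilon_by_b&\text{if $j$ is the sender of }b,\\ w_{j,b}&\text{if }j\in\mathcal C_b,\\0&\text{otherwise},\end{cases}
\qquad
B_i(w)=\operatorname{clip}\Big(\sum_j\Gamma_{ij}\phi_j(w_j)\Big),
\]
where $\operatorname{clip}$ truncates each coordinate to $[-d_*^{-1/2},d_*^{-1/2}]$. Assumption~\ref{ass:bdd} holds by construction.

For Assumption~\ref{ass:sens} it suffices to show that each $\phi_j$ is $1$-Lipschitz. Raising one activation $c_\nu$ by $\delta$ raises $g_\nu$ by at most $\delta$, raises no other weight, and does not lower the total weight. So the map $c\mapsto g$ is $2$-Lipschitz in $\ell_1$ within each type.

Now change a block $b$ received by $j$ by a vector of norm $\delta$. By \eqref{eq:code}, at most $100$ nodes of type $b$ have score above $1/5$ before or after the change. The activations of their left children change by at most $500\delta/(G_b\epsilon_b)$ in $\ell_1$, and so do those of their right children. By \eqref{eq:gain} and the choice of $K_1$, the blocks sent by $j$ therefore change in norm by at most
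\[
2000\cdot2^{\ell_b/2}\delta/G_b\le\delta/(md_*).
\]
Hence the sent blocks are a $(1/d_*)$-Lipschitz function of the received blocks. The other nonzero blocks of $\phi_j$ are copies of blocks that $j$ does not receive. So $\phi_j$ is $1$-Lipschitz.

This argument also shows that a single coordinate of $\phi_j$ changes by at most the change in the same coordinate of $w_j$ plus $\|w_j-w_j'\|_1/d_*$. That is the fact used in Corollary~\ref{cor:rates}(c).

\subsection*{Step 4: Unfinished tasks cause loss}

We first show that the learner cannot cheaply make the received vector differ from the sent one. With $C_0=kZ/\gamma^2\lesssim1$, every profile $w$ and every type $b=(D,a)$ in the tree satisfy
\begin{equation}\label{eq:link}
\epsilon_b\|x_b-y_b\|\le C_0\|r(w)\| .
\end{equation}
Let $W=\mathcal C_b\cup\{j_b\}$. For $j\in W$, let $\psi_j$ be the total weight of the walks from $i_D$ to $j$ with interior in $\mathcal C_b$. Then
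\[
\psi_j=\Gamma_{j\,i_D}+\sum_{l\in\mathcal C_b}\Gamma_{jl}\psi_l,\qquad \psi_{j_b}=G_b .
\]
Also $\psi_j\le q_j/q_{i_D}$, since $\psi_jq_{i_D}/q_j$ is a hitting probability for the chain of Step 1. By \eqref{eq:gain}, clipping does not change the vector $\psi_j\epsilon_by_b$.

Put $e_j=\|w_{j,b}-\psi_j\epsilon_by_b\|$ for $j\in W$, and $e_j=0$ otherwise. Clipping is nonexpansive, and $q_j\ge q_{i_D}$ on $W$. Therefore $e\le\|r(w)\|\,q/q_{i_D}+\Gamma e$. Lemma~\ref{lem:res}(a) gives
\[
G_b\epsilon_b\|x_b-y_b\|=e_{j_b}\le\frac k\gamma\,\|r(w)\|\,\frac{q_{j_b}}{q_{i_D}},
\]
and \eqref{eq:link} follows from Lemma~\ref{lem:ladder}.

For a node $\nu$ of type $b$, let $x'_\nu=x_b-y_b+g_\nu\theta_\nu$. Say that $\nu$ is \emph{exposed} at $w$ if
\[
z_\nu>1/5\qquad\text{or}\qquad\langle x'_\nu,\theta_\nu\rangle>\|x'_\nu\|/5 .
\]
The weights of type $b$ depend only on the codewords of parents of type-$b$ nodes, and these parents have other types. So neither $x_b$ nor $x_\nu'$ depends on $\theta_\nu$. By \eqref{eq:code}, for fixed $w$ and fixed other codewords,
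\begin{equation}\label{eq:guess}
\Pr_{\theta_\nu}(\nu\text{ is exposed at }w)\le100/J .
\end{equation}
If $\nu$ is not exposed, then $\|x_b-y_b\|=\|x_\nu'-g_\nu\theta_\nu\|\ge g_\nu/2$. In that case \eqref{eq:link} gives
\begin{equation}\label{eq:own}
g_\nu\epsilon_\nu\le2C_0\|r(w)\| .
\end{equation}

\begin{lemma}\label{lem:key}
Let $0\le F\le M$, and suppose that no node larger than $F$ is exposed at $w$.
\begin{enumerate}[label=(\alph*)]
\item If $c_\nu=1$ and $\last(\nu)>F$, then $\epsilon_\nu\le\frac52C_0\|r(w)\|$.
\item $\sum_{\nu>F}(\nu-F)\,g_\nu^2\epsilon_\nu^2\le17mC_0^2\|r(w)\|^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Any node other than the root that has positive activation has an exposed parent. That parent is therefore at most $F$.

(a) Let $b$ be the type of $\nu$. We first show that $c_\mu=0$ for every $\mu>\nu$ of type $b$. The coordinate $D$ strictly decreases down the tree, so $\mu$ is not a descendant of $\nu$, and $\mu>\last(\nu)$. Suppose $c_\mu>0$. Then the parent of $\mu$ is at most $F<\last(\nu)$, so its subtree contains $\last(\nu)$. It does not lie in the subtree of $\nu$, so it is a proper ancestor of $\nu$. Thus $\mu$ is the sibling of $\nu$ or of a proper ancestor of $\nu$. In the first case its type differs from $b$ in $a$, and in the second case it differs in $D$. This is a contradiction. Hence $g_\nu=1$ and $y_b=\theta_\nu$.

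Now use induction on the size of the subtree of $\nu$. If $\nu>F$, apply \eqref{eq:own}. If $\|x_b-\theta_\nu\|\ge2/5$, apply \eqref{eq:link}. Otherwise $\nu\le F<\last(\nu)$, so $\nu$ is internal, and $z_\nu\ge3/5$. Then $c_{\nu R}=1$. Since $\last(\nu R)=\last(\nu)$ and $\epsilon_{\nu R}=\epsilon_\nu$, the induction hypothesis for $\nu R$ gives the claim.

(b) By \eqref{eq:own}, the term $\nu=F+1$ is at most $4C_0^2\|r(w)\|^2$. Let $\nu\ge F+2$ have $g_\nu>0$. Its parent $\mu$ is at most $F$, and $\mu L=\mu+1\le F+1$. So $\nu=\mu R$. It follows that $c_{\mu L}=1$ and $\last(\mu L)=\nu-1>F$. Part (a) applied to $\mu L$ gives
\[
2^{\ell_\mu}\epsilon_\nu^2\le\tfrac{25}4C_0^2\|r(w)\|^2 .
\]
Also $\nu-F\le\nu-\mu<2\cdot2^{\ell_\mu}$. Hence $(\nu-F)\epsilon_\nu^2\le13C_0^2\|r(w)\|^2$. Sum over $\nu$, using $\sum_\nu g_\nu^2\le m$.
\end{proof}

\subsection*{Step 5: Progress is bounded by loss}

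Fix a centralized learner and, for now, the codewords $\theta$. Let $F_t$ be the largest node exposed at any of $w_0,\dots,w_t$, with $F_t=0$ if there is none. For $1\le\mu\le\nu\le M$, let $E_{\mu\nu}$ be the event that $F_t\ge\mu$ for some $t<T$, and that $F_t=\nu$ at the first such time. Then
\[
F_{T-1}=\sum_{\mu\le\nu}\one\{E_{\mu\nu}\}.
\]

Let $B^{(\nu)}$ be given by the formulas of Step 3 with $\theta_\nu$ replaced by $0$. If $\nu$ is not exposed at $w$, its children have activation zero under both maps. All activations and weights then agree, and only the term $g_\nu\theta_\nu$ differs. So
\[
\|B(w)-B^{(\nu)}(w)\|^2\le kL^2g_\nu^2\epsilon_\nu^2 .
\]
Let $P$ and $P^{(\nu)}$ be the laws of the history under $B$ and $B^{(\nu)}$. Under both laws, exposure is evaluated with the original codewords. Stop the history just after the first deployment with $F_t\ge\mu$, before its observation, or at the horizon if there is none. The event $E_{\mu\nu}$ is determined by the stopped history. By the chain rule, the Kullback--Leibler divergence of the stopped laws, in nats, satisfies
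\[
\mathrm{KL}_{\mu\nu}\le\frac{kL^2}2\,\E_P\sum_{t<T}\one\{F_t<\mu\}\,g_\nu(w_t)^2\epsilon_\nu^2 .
\]
The Donsker--Varadhan inequality $\E_Pf\le\mathrm{KL}(P\|P')+\ln\E_{P'}e^f$, applied to the indicator of $E_{\mu\nu}$, gives
\[
P(E_{\mu\nu})\le\mathrm{KL}_{\mu\nu}+2P^{(\nu)}(E_{\mu\nu}).
\]

Now average over $\theta$. The law $P^{(\nu)}$ does not depend on $\theta_\nu$, and $E_{\mu\nu}$ requires $\nu$ to be exposed in some round. By \eqref{eq:guess}, the average of $P^{(\nu)}(E_{\mu\nu})$ is at most $100T/J$. Sum over $\mu\le\nu$, using $\sum_{\mu\le\nu}\one\{F_t<\mu\}=(\nu-F_t)_+$ for each $\nu$. Lemma~\ref{lem:key}(b) then gives
\[
\E F_{T-1}\le\frac{kL^2}2\,\E\sum_{t<T}\sum_\nu(\nu-F_t)_+\,g_\nu(w_t)^2\epsilon_\nu^2+\frac{200M^2T}J
\le17kL^2mC_0^2\,\E\,\Reg_T+\frac M5 .
\]

If $F_{T-1}=M$ with probability at least $1/2$, this inequality gives $\E\,\Reg_T\gtrsim M\gtrsim2^{H_0}$. Otherwise, with probability at least $1/2$, we have $F_t<M$ in every round. Lemma~\ref{lem:key}(a), applied to the root, then gives
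\[
\E\,\Reg_T\gtrsim T\epsilon_{b_0}^2\gtrsim T\,2^{\ell_0-a_0}\ge2^{\ell_0}\gtrsim2^{H_0}.
\]
In either case the loss averaged over $\theta$ is $\gtrsim2^{H_0}$. Some fixed choice of $\theta$ therefore has at least this expected loss. \qed

\end{document}
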